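\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf The Exact Stationarity Floor of\\ Mini-Batch Gauss-Newton Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case accuracy of the Exact Gauss-Newton (EGN) method of Korbit, Adeoye, Bemporad and Zanon on smooth non-convex problems. EGN takes its gradient and its curvature from the same mini-batch, and its convergence proof assumes that their correlation does not spoil descent. We remove this assumption. For batch size $b$, damping $\lambda$, gradient variance $\sigma^2$ and per-sample curvature at most $M$, the expected squared gradient norm at a random one of $T$ iterates is at most $\sigma^2M^2/(4b\lambda(b\lambda+M))+\mathcal{O}(T^{-1/2})$. The first term is exact, constant included, for all $b$ and $\lambda$. The second is tight up to a universal factor, in all parameters, among constant learning rates. Hence gradient norm $\eps$ can be guaranteed if $b\lambda$ exceeds $\frac M2(\sqrt{1+\sigma^2/\eps^2}-1)$, and cannot be if $b\lambda$ is smaller. With damping of order $1/\eps$, the unmodified method has sample complexity $\mathcal{O}(\eps^{-4})$ at any fixed batch size. We also prove almost sure convergence of the gradient to zero when $b\lambda$ grows slowly, and a sharp convergence threshold under strong growth.
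\end{abstract}

\section{Introduction}

Damped Gauss-Newton steps are affordable for large neural networks because the curvature matrix of a mini-batch has low rank. The Exact Gauss-Newton (EGN) method of Korbit, Adeoye, Bemporad and Zanon~\cite{egn} uses this to compute the direction $-(\bb H_t+\lambda\bb I)^{-1}\bb g_t$ from one small linear system. The computation relies on the curvature $\bb H_t$ and the gradient $\bb g_t$ being built from the same samples. The preconditioner is then correlated with the gradient noise, and the mean step need not be a descent direction.

The main theorem of~\cite{egn} (Theorem~5.6 there) concerns fixed $b$ and $\lambda$ and learning rates $\alpha_0/(t+1)^a$ with $\frac12<a<1$. Its proof bounds the expected squared gradient of the risk $\LN$ at a random iterate by $\mathcal{O}(T^{a-1})$. Besides smoothness, bounded variance and bounded curvature, it uses Assumption~5.4 of~\cite{egn}, in the form
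\begin{equation}\label{eq:align}
\EE\big[\langle\nabla\LN(\w_t),(\bb H_t+\lambda\bb I)^{-1}\bb g_t\rangle\,\big|\,\w_t\big]\ \ge\ \frac{3}{5\lambda}\|\nabla\LN(\w_t)\|^2 .
\end{equation}
This postulates the descent property that is in question. It can fail even without noise: in one dimension it fails whenever the curvature exceeds $2\lambda/3$.

We prove an inequality that takes the place of~\eqref{eq:align} and needs no extra assumption. If the gradient variance is at most $\sigma^2$ and the per-sample curvature is at most $M$, then
\begin{equation}\label{eq:key}
\EE\big[\langle\nabla\LN(\w_t),(\bb H_t+\lambda\bb I)^{-1}\bb g_t\rangle\,\big|\,\w_t\big]\ \ge\ \frac{\|\nabla\LN(\w_t)\|^2-\chi\sigma^2}{2\lambda+M},
\qquad
\chi:=\frac{M^2}{4b\lambda\,(b\lambda+M)} .
\end{equation}
We call $\chi\sigma^2$ the \emph{stationarity floor}. It does not depend on the dimension, and it depends on $b$ and $\lambda$ only through their product.

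The paper makes three contributions.
\begin{itemize}
\item We prove that EGN reaches the floor at rate $\mathcal{O}(T^{-1/2})$, for every batch size and damping. The result allows momentum and sampling with or without replacement (Theorem~\ref{thm:main}).
\item We obtain convergence to stationarity without~\eqref{eq:align} and without changing the direction or the sampling. This includes sample complexity $\mathcal{O}(\eps^{-4})$ with $b\lambda$ of order $\eps^{-1}$, and almost sure convergence of the gradient along the whole sequence (Corollaries~\ref{cor:zero} and~\ref{cor:growth}).
\item We prove matching lower bounds. The constant $\chi$ cannot be reduced by any learning-rate schedule or momentum, so the conclusion of~\cite[Theorem~5.6]{egn} is false without an assumption such as~\eqref{eq:align}. For constant learning rates, every term of our bound is necessary (Theorems~\ref{thm:floor} and~\ref{thm:rate}).
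\end{itemize}

\section{Related Work}

Earlier analyses can be grouped by how they treat the dependence between curvature and gradient. Table~\ref{tab:survey} lists the closest ones.

\begin{table}[t]
\centering\small
\caption{Non-convex guarantees for stochastic Gauss-Newton steps}\label{tab:survey}
\begin{tabular}{p{3.6cm}p{5cm}p{6cm}}
\toprule
\textbf{Method} & \textbf{Treatment of the correlation} & \textbf{Guarantee}\\
\midrule
EGN \cite{egn} & Assumption \eqref{eq:align} & $\mathcal{O}(T^{a-1})$, $a>1/2$\\
Two batches \cite{bcn,fgn,nayak} & Removed by independence & No floor, for a different update\\
Volume sampling \cite{sng} & Removed by the sampling law & No floor, for non-uniform batches\\
Prox-linear \cite{dd,denggao} & Damping of order $\eps^{-2}$ & $\mathcal{O}(\eps^{-4})$ samples\\
GaNsZO \cite{ganszo} & Bounded, for scalar curvature & Upper bound $\mathcal{O}(b^{-2})$ on the floor\\
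EGN (this paper) & Bounded sharply, for matrices & Exact floor $\chi\sigma^2$; $\mathcal{O}(\eps^{-4})$ samples with $b\lambda$ of order $\eps^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

The usual approach takes the two estimates from independent batches~\cite{bcn}. The recent guarantee of Korbit and Zanon~\cite[Theorem~D.6]{fgn} is of this kind, as is the cross-fitting of Nayak et al.~\cite{nayak}. Goldshlager, Hu and Lin~\cite{sng} show experimentally that the two-batch method can behave very differently from the one-batch method. They prove global convergence with one batch under squared volume sampling, which they propose as a theoretical proxy for uniform sampling. We analyze uniform sampling itself. Other methods alter the step, by combining gradient averaging with cubic regularization~\cite{chayti} or with normalization~\cite{fang}.

For the squared loss, EGN with unit learning rate is a stochastic prox-linear method. Davis and Drusvyatskiy~\cite{dd} and, for mini-batches, Deng and Gao~\cite{denggao} prove complexity $\mathcal{O}(\eps^{-4})$ for such methods under Lipschitz conditions that allow non-smooth losses. At a fixed batch size their damping is of order $\eps^{-2}$. In the smooth setting we show that, with a separate learning rate, order $\eps^{-1}$ is sufficient and necessary.

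The existence of a bias is known. For linear least squares, Chung et al.~\cite{chung} show that stochastic Newton steps can converge to the wrong solution. Goldshlager, Hu and Lin~\cite{reblock} identify the limit of the damped iteration as a weighted least-squares solution and bound its bias. The closest non-convex result that we know is due to Yang et al.~\cite[Theorem~1]{ganszo}. They bound the floor by $\mathcal{O}(b^{-2})$ for a zeroth-order method whose scalar Gauss-Newton step size shares its batch with the slope. To our knowledge, the worst-case floor of the matrix method has not been determined before, even in order of magnitude as a function of $b$ and $\lambda$.

Our proof starts from the familiar device of removing one sample, used in~\cite{denggao,ganszo} and for ridge regression in~\cite{mr}, and from Hoeffding's projection~\cite{hoeffding}. The new step combines them with an energy inequality summed over the batch, in such a way that no constant is lost. For $b=1$, $\chi$ is the constant given by the classical Kantorovich inequality. The passage from a descent lemma to a rate follows Ghadimi and Lan~\cite{gl}.

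\section{Preliminaries}

Norms are Euclidean, $\preceq$ is the semidefinite order, and $\Var(\bb a)=\EE\|\bb a-\EE\bb a\|^2$ for a random vector $\bb a$.

Let $\xi=(\bb x,\bb y)$ be uniform on a dataset of $N$ points. Given a smooth model $\Phi(\bb x;\w)\in\rr^c$ with $\w\in\rr^d$, and a smooth loss $\ell$ that is convex in $\Phi$, the empirical risk is $\LN(\w)=\EE\,\ell(\bb y,\Phi(\bb x;\w))$. Let $\bb J_\xi=\partial\Phi/\partial\w$, and let $\bb r_\xi$ and $\bb Q_\xi$ be the gradient and Hessian of $\ell$ in $\Phi$. The sample gradient, the sample Gauss-Newton matrix and the local variance are
\[
\bb g(\w,\xi)=\bb J_\xi^\top\bb r_\xi,\qquad
\bb H(\w,\xi)=\bb J_\xi^\top\bb Q_\xi\bb J_\xi,\qquad
\sigma(\w)^2=\Var(\bb g(\w,\xi)).
\]
Note that $\EE\,\bb g(\w,\xi)=\nabla\LN(\w)$.

A batch $(\xi_1,\dots,\xi_b)$ is drawn uniformly, either with replacement or, if $b\le N$, without. In both schemes the samples are exchangeable, and every vector function $\varphi$ with $\EE\varphi(\xi)=0$ satisfies
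\begin{equation}\label{eq:avg}
\EE\Big\|\frac1b\sum_{j=1}^b\varphi(\xi_j)\Big\|^2\le\frac1b\,\EE\|\varphi(\xi)\|^2 .
\end{equation}

\section{Algorithm}

At iteration $t=0,1,\dots$, EGN draws a batch of size $b_t$ independently of the past. Let $\bb g_t$ and $\bb H_t$ be the batch averages of $\bb g(\w_t,\cdot)$ and $\bb H(\w_t,\cdot)$. With damping $\lambda_t>0$ and learning rate $\alpha_t>0$, the update is
\begin{equation}\label{eq:egn}
\bb B_t=(\bb H_t+\lambda_t\bb I)^{-1},\qquad \bb d_t=-\bb B_t\bb g_t,\qquad \w_{t+1}=\w_t+\alpha_t\bb d_t .
\end{equation}
In~\cite{egn} the direction is evaluated from the stacked Jacobians and residuals as $\bb d_t=-\bb J_t^\top(\bb Q_t\bb J_t\bb J_t^\top+b_t\lambda_t\bb I)^{-1}\bb r_t$. The product $b\lambda$ that governs the floor is thus the diagonal shift of the matrix that EGN factorizes.

\paragraph{Momentum}
For $\beta\in[0,1)$ and $\bb m_{-1}=0$, the last equation of~\eqref{eq:egn} is replaced by
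\begin{equation}\label{eq:mom}
\bb m_t=\beta\bb m_{t-1}+(1-\beta)\bb d_t,\qquad \w_{t+1}=\w_t+\alpha_t\bb m_t .
\end{equation}
We absorb the deterministic bias-correction factor of~\cite{egn} into $\alpha_t$. Unless momentum is mentioned, $\beta=0$.

\section{Convergence Analysis}

We work with three assumptions.

\begin{assumption}\label{a:smooth}
$\nabla\LN$ is $L$-Lipschitz, and $\LN(\w_0)-\inf\LN\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}\label{a:var}
$\sigma(\w)\le\sigma$ at every iterate $\w$.
\end{assumption}
\begin{assumption}\label{a:curv}
$0\preceq\bb H(\w,\xi)\preceq M\bb I$ at every iterate $\w$ and for every $\xi$, where $M>0$.
\end{assumption}

They follow from Assumptions~5.1--5.3 of~\cite{egn}, with $M=\bar\kappa\bar\sigma^2$ in the notation used there. Nothing is assumed about the dependence between $\bb g$ and $\bb H$. We abbreviate
\[
\kappa=\frac M\lambda,\qquad \rho=\frac{M}{b\lambda},\qquad \mu=\frac1{2+\kappa},\qquad \eta=\frac\alpha\lambda,\qquad\text{so that}\quad
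\chi=\frac{\kappa^2}{4b(b+\kappa)}=\frac{\rho^2}{4(1+\rho)} .
\]
In the next two lemmas the iterate $\w$ is fixed, the index $t$ is dropped, and expectations are over the batch. The first lemma bounds the correlation in a direction $\bb v$ by means of the average gain $p$ of the preconditioner in that direction.

\begin{lemma}\label{lem:corr}
Let Assumption~\ref{a:curv} hold. For a unit vector $\bb v$, put $\bb s=\lambda\bb B\bb v$ and $p=\EE\langle\bb v,\bb s\rangle$. Then $\mu<p\le1$ and
\begin{equation}\label{eq:corr}
\big(\EE\langle\bb s,\bb g-\nabla\LN(\w)\rangle\big)^2
\le\sigma(\w)^2\,\frac{(1-p)\big((1+\kappa)p-1\big)}{b(b+\kappa)}
\le4\chi\,\sigma(\w)^2\mu(p-\mu).
\end{equation}
\end{lemma}

\begin{proof}
Since $\bb I/(1+\kappa)\preceq\lambda\bb B\preceq\bb I$, we have $\mu<p\le1$. Put $\bb X_j=\bb H(\w,\xi_j)/(b\lambda)$ and $\bb q_j=\bb X_j\bb s$. Then $0\preceq\bb X_j\preceq\rho\bb I$, and the definition of $\bb s$ reads
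\begin{equation}\label{eq:balance}
\bb s+\sum_{j=1}^b\bb q_j=\bb v .
\end{equation}
Let $\bar{\bb s}=\EE\bb s$, $\varphi(\xi_1)=\EE[\bb s\mid\xi_1]-\bar{\bb s}$ and $V=\EE\|\varphi(\xi_1)\|^2$. As $\bb s$ is a symmetric function of the batch,
\begin{equation}\label{eq:cs}
\big|\EE\langle\bb s,\bb g-\nabla\LN(\w)\rangle\big|
=\big|\EE\langle\varphi(\xi_1),\bb g(\w,\xi_1)-\nabla\LN(\w)\rangle\big|\le\sigma(\w)\sqrt V .
\end{equation}
We claim that
\begin{equation}\label{eq:two}
bV\le\Var(\bb s),\qquad V\le\Var(\bb q_1).
\end{equation}
For the first inequality, symmetry and~\eqref{eq:avg} give
$V=\EE\langle\bb s-\bar{\bb s},\frac1b\sum_j\varphi(\xi_j)\rangle\le\sqrt{\Var(\bb s)\,V/b}$.
For the second, let $\bb A=\bb I+\sum_{j\ge2}\bb X_j\succeq\bb I$, so that $\bb s=\bb A^{-1}(\bb v-\bb q_1)$. Under sampling with replacement, $\bb s'=\bb A^{-1}(\bb v-\EE\bb q_1)$ is independent of $\xi_1$, and $\|\bb s-\bb s'\|\le\|\bb q_1-\EE\bb q_1\|$. Hence
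\[
V=\EE\langle\varphi(\xi_1),\bb s-\bb s'\rangle\le\sqrt{V\,\Var(\bb q_1)} .
\]
Sampling without replacement is treated in Appendix~\ref{app:wor}.

Next, $\bb X_j^2\preceq\rho\bb X_j$ gives $\|\bb q_j\|^2\le\rho\langle\bb q_j,\bb s\rangle$. Summing over $j$ and using~\eqref{eq:balance}, we obtain the energy inequality
\[
\sum_{j=1}^b\|\bb q_j\|^2\le\rho\,\langle\bb v-\bb s,\bb s\rangle .
\]
By exchangeability and~\eqref{eq:balance}, $\EE\bb q_j=(\bb v-\bar{\bb s})/b$. Taking expectations therefore yields
\[
b\Var(\bb q_1)+\frac{\|\bb v-\bar{\bb s}\|^2}{b}\le\rho\big(p-\|\bar{\bb s}\|^2-\Var(\bb s)\big).
\]
Insert~\eqref{eq:two}, $\|\bar{\bb s}\|\ge p$ and $\|\bb v-\bar{\bb s}\|\ge1-p$, and multiply by $b$. Since $b\rho=\kappa$,
\[
b(b+\kappa)V\le\kappa p(1-p)-(1-p)^2=(1-p)\big((1+\kappa)p-1\big).
\]
With~\eqref{eq:cs}, this is the first inequality of~\eqref{eq:corr}. The second follows from the identity
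\[
\kappa^2\mu(p-\mu)-(1-p)\big((1+\kappa)p-1\big)=(1+\kappa)(p-2\mu)^2 .\qedhere
\]
\end{proof}

The direct stability estimate $\|\bb s-\bb A^{-1}\bb v\|\le\rho$, together with $p\ge1/(1+\kappa)$, would guarantee descent only when $\|\nabla\LN\|^2>(1+\kappa)^2\rho^2\sigma^2$. That level is larger than $\chi\sigma^2$ by the factor $4(1+\kappa)^2(1+\rho)$.

We turn to the descent lemma. Its case $h=0$ gives~\eqref{eq:key}.

\begin{lemma}\label{lem:desc}
Let Assumption~\ref{a:curv} hold, and let $G=\|\nabla\LN(\w)\|$. For every $h\in[0,\frac12]$,
\begin{equation}\label{eq:model}
\EE\Big[\langle\nabla\LN(\w),\lambda\bb d\rangle+\frac h2\|\lambda\bb d\|^2\Big]
\le-(1-h)\mu\big(G^2-\chi\sigma(\w)^2\big)+\frac{2h\sigma(\w)^2}{b}.
\end{equation}
If also Assumption~\ref{a:smooth} holds and $\eta\le1/(2L)$, then
\begin{equation}\label{eq:desc}
\EE\,\LN(\w+\alpha\bb d)\le\LN(\w)-\eta(1-L\eta)\mu\big(G^2-\chi\sigma(\w)^2\big)+\frac{2L\eta^2\sigma(\w)^2}{b}.
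\end{equation}
\end{lemma}

\begin{proof}
Write $\nabla\LN(\w)=G\bb v$ with $\|\bb v\|=1$, and let $F=\chi\sigma(\w)^2$. By Lemma~\ref{lem:corr} and Young's inequality,
\begin{align*}
-\EE\langle\nabla\LN(\w),\lambda\bb d\rangle
&=pG^2+G\,\EE\langle\bb s,\bb g-\nabla\LN(\w)\rangle\ \ge\ pG^2-2G\sqrt{F\mu(p-\mu)}\\
&\ge pG^2-(1-h)(p-\mu)G^2-\frac{\mu F}{1-h}
\ =\ hpG^2+(1-h)\mu G^2-\frac{\mu F}{1-h}.
\end{align*}
Since $(\lambda\bb B)^2\preceq\lambda\bb B\preceq\bb I$, we have $\EE\|\bb s\|^2\le p$. With~\eqref{eq:avg},
\[
\frac h2\,\EE\|\lambda\bb d\|^2\le hG^2\,\EE\|\bb s\|^2+h\,\EE\|\bb g-\nabla\LN(\w)\|^2\le hpG^2+\frac{h\sigma(\w)^2}{b}.
\]
The terms $hpG^2$ cancel, so the left side of~\eqref{eq:model} is at most
\[
-(1-h)\mu(G^2-F)+\frac{h(2-h)}{1-h}\,\mu F+\frac{h\sigma(\w)^2}{b}.
\]
Now $(2-h)/(1-h)\le3$ and $\mu\chi\le1/(4b)$ give~\eqref{eq:model}. Finally, smoothness gives
$\LN(\w+\alpha\bb d)\le\LN(\w)+\eta\big[\langle\nabla\LN(\w),\lambda\bb d\rangle+\frac{L\eta}2\|\lambda\bb d\|^2\big]$,
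and~\eqref{eq:desc} follows with $h=L\eta$.
\end{proof}

Our main result follows by summation. A subscript $t$ on $\eta$, $\mu$ or $\chi$ refers to the parameters of iteration $t$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:curv} hold.
\begin{enumerate}
\item[(i)] Let $(\alpha_t,\lambda_t,b_t)$ be deterministic with $\eta_t\le1/(2L)$. Put $\omega_t=\eta_t(1-L\eta_t)\mu_t$ and $\Omega_T=\sum_{t<T}\omega_t$. Let $\bb z_T=\w_t$ with probability $\omega_t/\Omega_T$, the index $t<T$ being drawn independently of the batches. Then
\begin{equation}\label{eq:general}
\EE\|\nabla\LN(\bb z_T)\|^2\le\frac1{\Omega_T}\Big(\sigma^2\sum_{t<T}\omega_t\chi_t+\Delta+2L\sigma^2\sum_{t<T}\frac{\eta_t^2}{b_t}\Big).
\end{equation}
\item[(ii)] Fix any $b$, $\lambda$ and momentum $\beta\in[0,1)$. Let $L_\beta=L\frac{1+\beta}{1-\beta}$ and
$\alpha_t\equiv\lambda\min\big\{\frac1{2L_\beta},\sqrt{\frac{b\Delta}{2L_\beta\sigma^2T}}\big\}$. Then
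\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\EE\|\nabla\LN(\w_t)\|^2\le\frac{\sigma^2M^2}{4b\lambda(b\lambda+M)}
+\Big(2+\frac M\lambda\Big)\Big(\frac{4L_\beta\Delta}{T}+6\sigma\sqrt{\frac{L_\beta\Delta}{bT}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G_t=\|\nabla\LN(\w_t)\|$. All second moments are finite by induction, because $\|\bb d_t\|\le\|\bb g_t\|/\lambda_t$ and $\nabla\LN$ is Lipschitz.

(i) Apply~\eqref{eq:desc} conditionally on the past and take expectations:
\[
\omega_t\,\EE G_t^2\le\omega_t\chi_t\sigma^2+\EE\LN(\w_t)-\EE\LN(\w_{t+1})+2L\sigma^2\eta_t^2/b_t .
\]
Sum over $t<T$ and divide by $\Omega_T$.

(ii) We use the standard auxiliary sequence for momentum (see, e.g.,~\cite{lgy}), $\tilde\w_t=\w_t+\frac{\alpha\beta}{1-\beta}\bb m_{t-1}$. By~\eqref{eq:mom}, $\tilde\w_0=\w_0$ and $\tilde\w_{t+1}=\tilde\w_t+\alpha\bb d_t$. Smoothness gives
\[
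\LN(\tilde\w_{t+1})\le\LN(\tilde\w_t)+\alpha\langle\nabla\LN(\w_t),\bb d_t\rangle
+\frac{L\alpha^2\beta}{1-\beta}\|\bb m_{t-1}\|\|\bb d_t\|+\frac{L\alpha^2}2\|\bb d_t\|^2 .
\]
By convexity, $\|\bb m_t\|^2\le\beta\|\bb m_{t-1}\|^2+(1-\beta)\|\bb d_t\|^2$, so $\sum_{t<T}\|\bb m_{t-1}\|^2\le\sum_{t<T}\|\bb d_t\|^2$. Summing the last display and applying Cauchy-Schwarz, we get
\[
-\Delta\le\eta\sum_{t<T}\Big[\langle\nabla\LN(\w_t),\lambda\bb d_t\rangle+\frac{L_\beta\eta}2\|\lambda\bb d_t\|^2\Big].
\]
Take expectations and use~\eqref{eq:model} with $h=L_\beta\eta\le\frac12$. This yields
\[
\frac1T\sum_{t<T}\EE G_t^2\le\chi\sigma^2+2(2+\kappa)\Big(\frac{\Delta}{\eta T}+\frac{2L_\beta\eta\sigma^2}{b}\Big).
\]
For the chosen $\eta$, the last bracket is at most $2L_\beta\Delta/T+2\sqrt2\,\sigma\sqrt{L_\beta\Delta/(bT)}$. Since $4\sqrt2<6$, \eqref{eq:main} follows.
\end{proof}

For fixed $b,\lambda$ and the learning rates of~\cite{egn} with $\alpha_0\le\lambda/(2L)$, part (i) gives $\chi\sigma^2+\mathcal{O}(T^{a-1})$. Solving a quadratic inequality shows when the floor lies below a target $\eps^2$:
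\begin{equation}\label{eq:threshold}
\chi\sigma^2<\eps^2\quad\Longleftrightarrow\quad b\lambda>\frac M2\Big(\sqrt{1+\sigma^2/\eps^2}-1\Big).
\end{equation}
Either the damping or the batch size can be used to meet this condition.

\begin{corollary}\label{cor:zero}
Let Assumptions~\ref{a:smooth}--\ref{a:curv} hold.
\begin{enumerate}
\item[(i)] If $\lambda\ge M$ and $b\lambda\ge M\sigma/\eps$, then the right side of~\eqref{eq:main} is at most $\eps^2$ once
$T\ge C L_\beta\Delta\big(\eps^{-2}+\sigma^2b^{-1}\eps^{-4}\big)$, where $C$ is a universal constant.
\item[(ii)] In the setting of Theorem~\ref{thm:main}(i), suppose that $\inf_t\lambda_t>0$ and
\[
\sum_t\eta_t=\infty,\qquad\sum_t\frac{\eta_t^2}{b_t}<\infty,\qquad\sum_t\frac{\eta_t}{(b_t\lambda_t)^2}<\infty .
\]
Then $\EE\|\nabla\LN(\bb z_T)\|^2=\mathcal{O}(1/\sum_{t<T}\eta_t)$, and $\nabla\LN(\w_t)\to0$ almost surely.
\end{enumerate}
\end{corollary}

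\begin{proof}
In (i), $\kappa\le1$ and $\chi\sigma^2\le\rho^2\sigma^2/4\le\eps^2/4$, so the claim follows from~\eqref{eq:main}.

In (ii), the ratio $\omega_t/\eta_t$ lies between two positive constants and $\chi_t\le M^2/(2b_t\lambda_t)^2$. Hence the bracket in~\eqref{eq:general} is bounded in $T$. This gives the rate, and also $\sum_t\eta_t\EE G_t^2<\infty$. Almost surely, therefore, $\sum_t\eta_tG_t^2<\infty$ and $\liminf G_t=0$.

We finish with the crossing argument of~\cite{bt}. Split $\alpha_t\bb d_t$ into its conditional mean and a martingale difference. The mean has norm at most $\eta_t(G_t+\sigma)$. The martingale converges almost surely, since its total variance is at most $\sum_t\eta_t^2(\EE G_t^2+\sigma^2/b_t)<\infty$. Consider a path with these properties on which $\limsup G_t>2\delta>0$. There are arbitrarily late $k<l$ with $G_k>2\delta$, $G_l<\delta$ and $G_t\ge\delta$ for $k\le t<l$. Along these intervals,
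\[
\sum_{k\le t<l}\eta_t(G_t+\sigma)\le(\delta^{-1}+\sigma\delta^{-2})\sum_{t\ge k}\eta_tG_t^2\to0 .
\]
Thus $\|\w_l-\w_k\|\to0$, which contradicts $L\|\w_l-\w_k\|\ge G_k-G_l>\delta$.
\end{proof}

For $\beta=0$ and $b\le\sigma^2/\eps^2$, part (i) uses $\mathcal{O}(L\Delta\sigma^2\eps^{-4})$ samples. This is the optimal order for stochastic first-order methods under Assumptions~\ref{a:smooth} and~\ref{a:var}~\cite{arjevani}. Part (ii) applies when $\eta_t\propto(t+1)^{-a}$ with $\frac12<a<1$ and $b_t\lambda_t$ grows like $t^{1/4}$. It then recovers the rate of~\cite{egn} without~\eqref{eq:align}, and adds almost sure convergence.

No growth of $b\lambda$ is needed if the noise vanishes with the gradient, a property known as strong growth.

\begin{corollary}\label{cor:growth}
Let Assumptions~\ref{a:smooth} and~\ref{a:curv} hold, and let $\sigma(\w)\le\tau\|\nabla\LN(\w)\|$ for all $\w$. Fix $b,\lambda$ with $\chi\tau^2<1$, and a constant $\eta\le\min\big\{\frac1{2L},\frac{b\mu(1-\chi\tau^2)}{8L\tau^2}\big\}$. Then
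\[
\sum_{t=0}^\infty\EE\|\nabla\LN(\w_t)\|^2\le\frac{4\Delta}{\eta\mu(1-\chi\tau^2)} .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:desc}, step $t$ lowers $\LN$ in conditional expectation by at least
$\eta G_t^2\big[\frac12\mu(1-\chi\tau^2)-2L\eta\tau^2/b\big]\ge\frac14\eta\mu(1-\chi\tau^2)G_t^2$. Sum over $t$.
\end{proof}

\section{Lower Bounds}

We now test the guarantees on explicit problems. Throughout this section $b$ and $\lambda$ are fixed.

\subsection{The Floor}

Let $\e_0,\dots,\e_n$ be the standard basis of $\rr^{n+1}$. The data are indexed by $\bth\in\{\pm\e_1,\dots,\pm\e_n\}$, and $\bar\bth$ denotes the batch mean. In either sampling scheme, $\bth_1,\dots,\bth_b$ are orthonormal with probability tending to one as $n\to\infty$. For such a batch and scalars $a,c_1,\dots,c_b$, direct multiplication shows that
\begin{equation}\label{eq:arrow}
\Big(\bb I+\sum_j(a\e_0+c_j\bth_j)(a\e_0+c_j\bth_j)^\top\Big)^{-1}\e_0
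=\frac{\e_0-\sum_j\frac{ac_j}{1+c_j^2}\,\bth_j}{1+a^2\sum_j\frac1{1+c_j^2}} .
\end{equation}

\begin{lemma}\label{lem:extremal}
Let $\bb u_{\bth}=(\sqrt{1+\rho}\,\e_0+\bth)/\sqrt{2+\rho}$. Suppose that the sample Gauss-Newton matrix is $\delta\bb I+(M-\delta)\bb u_{\bth}\bb u_{\bth}^\top$ with $0\le\delta<M$. Then $\EE[\bb B\e_0]=P\e_0$ and $\EE[\bb B\bar\bth]=-\gamma P\e_0$, where $P>0$, and $\gamma\to\sqrt\chi$ as $n\to\infty$ and $\delta\to0$.
\end{lemma}

\begin{proof}
The reflection $\operatorname{diag}(1,-1,\dots,-1)$ preserves the law of the batch. It therefore fixes both expectations, which must be multiples of $\e_0$. Also $P=\EE[\e_0^\top\bb B\e_0]>0$.

For $\delta=0$ and an orthonormal batch, apply~\eqref{eq:arrow} with $a=\sqrt{\rho(1+\rho)/(2+\rho)}$ and $c_j=\sqrt{\rho/(2+\rho)}$. Then $ac_j/(1+c_j^2)=\sqrt\chi$ and $a^2/(1+c_j^2)=\rho/2$, so
\[
\bb B\e_0=\frac{2}{2\lambda+M}\Big(\e_0-\sqrt\chi\sum_j\bth_j\Big).
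\]
Thus $\e_0^\top\bb B\e_0=2/(2\lambda+M)$ and $\e_0^\top\bb B\bar\bth=-2\sqrt\chi/(2\lambda+M)$. For every batch, $\|\bb B\|\le1/\lambda$, and $\bb B$ is within $\delta/\lambda^2$ of its value at $\delta=0$. The expectations therefore converge to these two numbers.
\end{proof}

\begin{theorem}\label{thm:floor}
Fix $b,\lambda,M$ and either sampling scheme.
\begin{enumerate}
\item[(i)] Let $0<\eps^2<\chi\sigma^2$. There are a least-squares problem and a starting point that satisfy Assumptions~\ref{a:smooth}--\ref{a:curv} with these $M$ and $\sigma$, such that $\LN$ is a strongly convex quadratic and
\[
\EE\|\nabla\LN(\w_t)\|^2>\eps^2\qquad\text{for all }t,
\]
for all deterministic learning rates and every momentum $\beta$. On the same problem, if $\beta=0$, $\eta_t\le1/L$ and $\sum_t\alpha_t=\infty$, then $\liminf_t\EE\|\nabla\LN(\w_t)\|^2>\eps^2$ from every starting point.
\item[(ii)] Let $\chi\tau^2>1$. There are a problem and a starting point that satisfy Assumptions~\ref{a:smooth} and~\ref{a:curv} and $\sigma(\w)\le\tau\|\nabla\LN(\w)\|$, such that $\EE\|\nabla\LN(\w_t)\|^2\to\infty$ for all deterministic learning rates with $\sum_t\alpha_t=\infty$.
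\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $n$ and $\delta>0$ in Lemma~\ref{lem:extremal} so that $\gamma\sigma>\eps$. Take $\ell=\frac12\|\Phi-\bb y\|^2$ with
\[
\Phi(\bth;\w)=\Big(\sqrt\delta\,\w,\ \cos\big(\sqrt{M-\delta}\,\bb u_{\bth}^\top\w\big),\ \sin\big(\sqrt{M-\delta}\,\bb u_{\bth}^\top\w\big)\Big),
\qquad\bb y=\Big(-\frac{\sigma\bth}{\sqrt\delta},0,0\Big).
\]
The sample loss is $\frac\delta2\|\w\|^2+\sigma\bth^\top\w$ plus a constant. Hence $\nabla\LN(\w)=\delta\w$, $L=\delta$, and $\sigma(\w)=\sigma$ everywhere. The sample Gauss-Newton matrix is that of Lemma~\ref{lem:extremal}. It has norm $M$ and does not depend on $\w$. With $\bar\w=\gamma\sigma\e_0/\delta$, the lemma gives
\[
\EE\bb d_t=-\delta\,\EE[\bb B]\,\EE\w_t-\sigma\,\EE[\bb B\bar\bth]=-\delta\,\EE[\bb B]\,(\EE\w_t-\bar\w).
\]
If $\w_0=\bar\w$, induction gives $\EE\bb m_t=0$ and $\EE\w_t=\bar\w$. By Jensen's inequality, $\EE\|\nabla\LN(\w_t)\|^2\ge\gamma^2\sigma^2>\eps^2$.

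For the second statement, note that $\bb I/(\lambda+M)\preceq\EE[\bb B]\preceq\bb I/\lambda$. Each step therefore multiplies $\|\EE\w_t-\bar\w\|$ by at most $1-\alpha_t\delta/(\lambda+M)$. So $\EE\w_t\to\bar\w$, and Jensen's inequality applies again.

(ii) Given smooth functions $f_\xi$ and $\psi_\xi$ with $\|\nabla\psi_\xi\|\le1$, consider
\begin{equation}\label{eq:realize}
\Phi=\big(\cos(\sqrt M\psi_\xi),\ \sin(\sqrt M\psi_\xi),\ f_\xi\big),\qquad
\ell=\tfrac12(\Phi_1^2+\Phi_2^2)+\Phi_3 .
\end{equation}
The loss is convex in $\Phi$. The sample loss is $f_\xi+\frac12$, and $\bb H(\w,\xi)=M\nabla\psi_\xi\nabla\psi_\xi^\top\preceq M\bb I$.

Take $\psi_{\bth}=\bb u_{\bth}^\top\w$ and $f_{\bth}=\frac12\|\w\|^2+\tau(\e_0^\top\w)(\bth^\top\w)$. Choose $n$ so that $\tau\gamma>1$ in Lemma~\ref{lem:extremal} with $\delta=0$. Then $\nabla\LN(\w)=\w$ and
$\sigma(\w)^2=\tau^2\big((\e_0^\top\w)^2+\EE(\bth^\top\w)^2\big)\le\tau^2\|\w\|^2$.
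The mean direction is linear in $\w$. At $\w=\e_0$ it equals $-\EE[\bb B(\e_0+\tau\bar\bth)]=(\tau\gamma-1)P\e_0$. From $\w_0=\e_0$ we get $\EE\w_t=\prod_{k<t}\big(1+\alpha_k(\tau\gamma-1)P\big)\e_0$, whose norm tends to infinity.
\end{proof}

Thus the threshold~\eqref{eq:threshold} and the condition $\chi\tau^2<1$ of Corollary~\ref{cor:growth} are both sharp. The problem in (i) has $\bb Q=\bb I$ and sample Jacobians of constant norm, so it also satisfies Assumptions~5.1--5.3 of~\cite{egn}.

A line search does not remove the floor either. On that problem, since $\|\bb d\|^2\le-\langle\bb g,\bb d\rangle/\lambda$, a step with $\alpha\le\lambda/\delta$ changes the batch loss by $\alpha\langle\bb g,\bb d\rangle+\frac12\alpha^2\delta\|\bb d\|^2\le\frac12\alpha\langle\bb g,\bb d\rangle$. Consider the Armijo search of~\cite{egn} on the batch loss, with $\beta=0$, sufficient-decrease constant at most $\frac12$ and largest step $\alpha^{\max}$. If we take $\delta\le\lambda/\alpha^{\max}$, it never backtracks. Its learning rates are then deterministic, and Theorem~\ref{thm:floor}(i) applies.

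\subsection{The Rate}

The two decaying terms of~\eqref{eq:main} are also necessary, including their dependence on $\kappa$. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Fix $L,\Delta,\sigma,M,b,\lambda,T$, and sample with replacement. For a constant learning rate $\alpha$, let $W(\alpha)$ be the supremum of $\min_{t<T}\EE\|\nabla\LN(\w_t)\|^2$ over all problems and starting points that satisfy Assumptions~\ref{a:smooth}--\ref{a:curv}. Then
\[
\frac{R}{15}\le\inf_{\alpha>0}W(\alpha)\le12R,\qquad
R:=\min\Big\{L\Delta,\ \chi\sigma^2+(1+\kappa)\Big(\frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}{bT}}\Big)\Big\}.
\]
\end{theorem}

\subsection{Linear Regression}

In the problems above, the Gauss-Newton matrix differs from the Hessian. For $b\lambda\ge M$, a floor of the same order already occurs in ordinary linear regression, where the two coincide. The proof is in Appendix~\ref{app:lin}.

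\begin{proposition}\label{prop:lin}
Fix $b,\lambda,M$ and either sampling scheme. There is a linear least-squares problem with scalar output, $\|\bb x\|^2\le M$ and $\sigma(0)>0$, on which EGN started at $\w_0=0$ satisfies
\[
\EE\|\nabla\LN(\w_t)\|^2\ge\frac{\chi\,\sigma(0)^2}{7(1+\rho)}
\]
for all $t$, all deterministic learning rates and every momentum $\beta$.
\end{proposition}

\subsection{Limitations}

\paragraph{Scope of the lower bounds}
The constant $\chi$ is approached as the numbers of parameters and outputs grow. In a fixed dimension or for scalar outputs, the worst-case constant may be smaller. Proposition~\ref{prop:lin} is stated with the variance at the starting point, because the variance of that problem is not uniformly bounded. Theorem~\ref{thm:rate} covers constant learning rates only.

\paragraph{Adaptive rules}
The upper bounds do not cover learning rates chosen from the current batch, or batches formed by reshuffling. Lemma~\ref{lem:desc} does apply to any $\lambda_t$ determined by earlier batches, such as the Levenberg-Marquardt rule in~\cite{egn}. That rule, however, does not make $b\lambda_t$ large. On linear least squares its quadratic model is exact, so it keeps decreasing $\lambda_t$, which raises $\chi_t$.

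\section{Conclusion}

Under smoothness, bounded variance and bounded curvature alone, the worst-case stationarity floor of EGN is exactly $\sigma^2M^2/(4b\lambda(b\lambda+M))$, and it is reached at rate $T^{-1/2}$. The alignment assumption of~\cite{egn} can therefore be replaced by an explicit and sharp condition on $b\lambda$, which the user controls.

Two questions remain open: the exact floor for scalar outputs, and an adaptive damping rule that meets~\eqref{eq:threshold} without knowing $\sigma$ and $M$.

\appendix

\section{Proofs and Derivations}

\subsection{Sampling without Replacement}\label{app:wor}

\paragraph{Claim} The inequality $V\le\Var(\bb q_1)$ in~\eqref{eq:two} holds when the batch is a uniform $b$-subset of $\{1,\dots,N\}$.

\begin{proof}
If $b=N$, then $V=0$. Let $b<N$, and write $\bb s(S)$ for the value of $\bb s$ on the batch $S$. Draw a uniform pair of distinct indices $(i,k)$, and then a uniform $(b-1)$-set $U$ that avoids both. Put $\bb q(i,U)=\bb H(\w,i)\,\bb s(U\cup\{i\})/(b\lambda)$, which has the law of $\bb q_1$.

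A batch conditioned to contain $i$ misses $k$ with probability $\frac{N-b}{N-1}$. Batches that contain both indices contribute equally to $\varphi(i)$ and $\varphi(k)$. Hence
\[
\varphi(i)-\varphi(k)=\frac{N-b}{N-1}\,\EE\big[\bb s(U\cup\{i\})-\bb s(U\cup\{k\})\,\big|\,i,k\big].
\]
By~\eqref{eq:balance}, the difference inside the expectation is $-\bb A_U^{-1}(\bb q(i,U)-\bb q(k,U))$, where $\bb A_U=\bb I+\sum_{j\in U}\bb H(\w,j)/(b\lambda)\succeq\bb I$.

Two distinct uniform draws from a list of $m$ vectors have mean squared distance $\frac{2m}{m-1}$ times the variance of the list. We use this with $m=N$ for $\varphi$, and, given $U$, with $m=N-b+1$ for $\bb q(\cdot,U)$. By Jensen's inequality,
\[
\frac{2N}{N-1}V\le\Big(\frac{N-b}{N-1}\Big)^2\,\frac{2(N-b+1)}{N-b}\,\EE\Var\big(\bb q(i,U)\mid U\big).
\]
The last expectation is at most $\Var(\bb q_1)$. Therefore $V\le\frac{(N-b)(N-b+1)}{N(N-1)}\Var(\bb q_1)\le\Var(\bb q_1)$.
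\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The upper bound follows from~\eqref{eq:main} with $\beta=0$, from $2+\kappa\le2(1+\kappa)$, and from $\|\nabla\LN(\w_0)\|^2\le2L\Delta$. For the lower bound, fix $\alpha$ and put $h=L\alpha/\lambda$ and $W=W(\alpha)$. We use four problems of the form~\eqref{eq:realize}.

\paragraph{Instability} Take $d=1$, $f=Lw^2/2$, $\psi=0$ and $f(w_0)=\Delta$. Then $w_{t+1}=(1-h)w_t$, so $W\ge2L\Delta$ if $h\ge2$.

\paragraph{Bias} Take $f_{\bth}=\frac L2\|\w\|^2+\sigma'\bth^\top\w$ and $\psi_{\bth}=\bb u_{\bth}^\top\w$, with $n$ so large that $\gamma>0$ in Lemma~\ref{lem:extremal} for $\delta=0$. Let $\sigma'=\min\{\sigma,\sqrt{2L\Delta}/\gamma\}$ and $\w_0=\gamma\sigma'\e_0/L$. The initial gap is at most $\Delta$. As in Theorem~\ref{thm:floor}(i), $\EE\w_t=\w_0$, so $W\ge(\gamma\sigma')^2$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:lb1}
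W\ge\min\{2L\Delta,\ \chi\sigma^2\}.
\end{equation}

\paragraph{Slow progress} Take $d=1$, $\psi=w$ and $f=\nu w^2/2$, with $\nu=L\min\{1,\frac{1+\kappa}{2hT}\}$ and $f(w_0)=\Delta$. Each step multiplies $w_t$ by $1-\frac{h\nu}{L(1+\kappa)}\ge1-\frac1{2T}$. Hence $|w_t|\ge|w_0|/2$ for $t<T$, and
\begin{equation}\label{eq:lb2}
W\ge\frac{\nu\Delta}2=\min\Big\{\frac{L\Delta}2,\ \frac{(1+\kappa)L\Delta}{4hT}\Big\}.
\end{equation}

\paragraph{Noise} Take $d=2$, $\bth$ uniform on $\{\pm\e_1,\pm\e_2\}$ and $f_{\bth}=\frac L2\|\w\|^2+\sigma\bth^\top\w$. Let $\psi=\sqrt{\|\w\|^2+r^2}$ with $r>0$, and $\frac L2\|\w_0\|^2=\Delta$. We may assume $\sigma>0$. Here $\lambda\bb B$ is a function of $\w$ alone. It is the identity on $\w^\perp$, and
\[
\lambda\bb B\w=\zeta(\w)\w,\qquad\zeta(\w)=\frac{\|\w\|^2+r^2}{(1+\kappa)\|\w\|^2+r^2},\qquad\zeta(\w)\|\w\|^2\le\frac{\|\w\|^2+r^2}{1+\kappa}.
\]
Let $v_t=\EE\|L\w_t\|^2$ and $k=2h/(1+\kappa)$. Since $\bar\bth$ has mean zero and covariance $\bb I/(2b)$,
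\begin{equation}\label{eq:rec}
v_{t+1}\ge\EE\big[(1-h\zeta(\w_t))^2\|L\w_t\|^2\big]+\frac{h^2\sigma^2}{2b}\ge(1-k)v_t-kL^2r^2+\frac{h^2\sigma^2}{2b}.
\end{equation}
Put $v_*=(1+\kappa)h\sigma^2/(8b)$, so that $h^2\sigma^2/(2b)=2kv_*$, and choose $r$ with $L^2r^2=v_*$. If $k\le1$, then $v_{t+1}\ge(1-k)v_t+kv_*\ge\min\{v_t,v_*\}$. If $k>1$, the first inequality of~\eqref{eq:rec} gives $v_{t+1}\ge v_*$. As $v_0=2L\Delta$,
\begin{equation}\label{eq:lb3}
W\ge\min\Big\{2L\Delta,\ \frac{(1+\kappa)h\sigma^2}{8b}\Big\}.
\end{equation}

If $W\ge L\Delta/2$, the claim holds. Otherwise $h<2$, and $W$ is at least the second entry of each minimum in~\eqref{eq:lb1}, \eqref{eq:lb2} and~\eqref{eq:lb3}. Taking also the geometric mean of the last two entries, we obtain
\[
\chi\sigma^2\le W,\qquad(1+\kappa)\frac{L\Delta}T\le8W,\qquad(1+\kappa)\sigma\sqrt{\frac{L\Delta}{bT}}\le\sqrt{32}\,W .
\]
Adding these gives $R\le15W$. \qed

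\subsection{Proof of Proposition~\ref{prop:lin}}\label{app:lin}

Index the data by $(\bth,\iota)\in\{\pm\e_1,\dots,\pm\e_n\}\times\{0,1\}$. Let $\Phi=\bb x^\top\w$ with $\bb x=\sqrt{M/2}\,(\e_0+\iota\bth)$, and let $\ell=\frac12(\Phi-y)^2$. Put $\pi_i=\EE[\lambda\e_0^\top\bb B\bb x_1\mid\iota_1=i]$ for $i=0,1$.

For an orthonormal batch, \eqref{eq:arrow} with $a=\sqrt{\rho/2}$ and $c_j=a\iota_j$ gives
\[
\lambda\e_0^\top\bb B\bb x_1=\frac{\sqrt{M/2}}{(1+a^2\iota_1)D+a^2},\qquad D=1+\sum_{j\ge2}\frac{a^2}{1+a^2\iota_j}\ge1 .
\]
For fixed $D$, the ratio of the values at $\iota_1=1$ and $\iota_1=0$ is $\frac{D+a^2}{(1+a^2)D+a^2}$. It decreases in $D$, so it is at most $\frac{1+a^2}{1+2a^2}$. As $n\to\infty$, the $\iota_j$ become independent in either sampling scheme. Hence $q:=\pi_1/\pi_0$ tends to a limit $q_\infty>0$ with
\[
1-q_\infty\ge\frac{a^2}{1+2a^2}=\sqrt{\frac{\chi}{1+\rho}} .
\]
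Fix $n$ so large that $0<q<1$ and $(1-q)^2\ge\frac67\chi/(1+\rho)$.

Set $y=-1$ if $\iota=1$, and $y=q$ if $\iota=0$. At $\w=0$, the vector $\EE[\lambda\bb B\bb g]$ is a multiple of $\e_0$, by the reflection used in Lemma~\ref{lem:extremal}. By exchangeability its coefficient is $(\pi_1-q\pi_0)/2=0$. The mean direction is affine in $\w$, so $\EE\w_t=0$ for all $t$, with or without momentum. Jensen's inequality now gives
\[
\EE\|\nabla\LN(\w_t)\|^2\ge\|\nabla\LN(0)\|^2=\frac{M(1-q)^2}{8}.
\]
Finally, $0<\sigma(0)^2\le\EE\|y\bb x\|^2\le3M/4$, so the right side is at least $(1-q)^2\sigma(0)^2/6$. \qed

\end{document}
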